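\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\sf E}}
\def\P{{\sf P}}
\def\M{{\cal M}}
\def\Jin{J_{\rm in}}
\def\Jout{J_{\rm out}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Study of Unsupervised Crowdsourcing with Few Reputation Levels: Four Suffice and Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a series of crowdsourcing meta-tasks in which each user of a large crowd carries one of $m$ reputation levels, updated by a fixed rule without ground truth. Kesidis and Kurve obtained useful real-valued weights when $(s-1)(r-1)\phi^2\geq1$, where $r,s$ are the degrees of the assignment and $\phi$ is the quality of the crowd. We show that the exact worst-case condition for an informative steady state is $2(m-1)s(r-1)\phi>1$. No condition on $\phi$ is needed if the system may oscillate: four levels then pick out the best users of any crowd that is right on average. No rule with three levels does so.
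\end{abstract}

\section{Introduction}

A crowdsourcing platform that serves a stream of meta-tasks meets the same users repeatedly and can keep a reputation for each. Reputations are often coarse, for example:
\begin{itemize}
\item one bit recording whether a user is blocked \cite{IPW10};
\item a few ranks, with promotion and demotion by peer review \cite{Guilds}; or
\item a numerical weight stored in fixed precision.
\end{itemize}
When the true answers are never revealed, a user can only be judged against other users, whose reputations were earned in the same way.

Let $p$ be a user's probability of answering correctly, and put
\[
\theta:=2p-1,\qquad \mu:=\E\theta,\qquad \phi:=\E\theta^2 .
\]
Suppose that each question has $r$ respondents and each user gets $s$ questions per meta-task. Kesidis and Kurve \cite{KK} apply one step of the iteration of \cite{KOS} to each meta-task of an i.i.d.\ series. Their condition for the weights to keep a bounded relative error is
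\begin{equation}\label{kk}
(s-1)(r-1)\phi^2\geq1 .
\end{equation}
It does not involve $\mu$, so even a slight majority of reliable users is amplified. With running averages of unbounded precision, the reliabilities can be learned exactly \cite{BC}.

We ask how far (\ref{kk}) can be relaxed by a fixed rule that keeps only $m$ levels per user. The answer has three parts.
\begin{itemize}
\item Every crowd with $\mu=0$ and quality $\phi$ has an informative steady state under some rule if and only if $2(m-1)s(r-1)\phi>1$. So one retained bit replaces $\phi^2$ by $\phi$, but no fixed $m$ removes the threshold.
\item A rule with four levels identifies the best users, to any accuracy and at all late times, whenever $\mu>0$. It does so by never settling down.
\item With three levels and small $\phi$, there are crowds on which every rule, convergent or not, has nearly worthless reputations infinitely often.
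\end{itemize}

Section \ref{model} sets up the model. Section \ref{steady} treats steady states, building on Hellman and Cover \cite{HC}. The lower bound for three levels is in Section \ref{three} and the construction with four is in Section \ref{four}. Section \ref{num} gives some numbers, Section \ref{related} relates the results to finite-memory hypothesis testing, and Section \ref{summary} is a summary.

\section{Model Background}\label{model}

As in \cite{KK}, assume $(s-1)(r-1)>1$. Each user then has
\[
D:=s(r-1)\geq3
\]
co-respondents per meta-task. The true answers are independent uniform signs, and each response is independently correct with probability $(1+\theta)/2$. Assignments are redrawn for every meta-task. We adopt the independence assumption of \cite{KK}: co-respondents are independent samples from the current population. This describes the limit of a large crowd.

A user's {\em view} $V$ consists of her $s$ answers and the ordered list of her co-respondents' answers and current levels. An {\em $m$-level rule} consists of an entry distribution $e$ on the levels and transition probabilities $K(j\,|\,i,V)$. It may be tuned to the distribution of $\theta$, but it is the same in all meta-tasks. Meta-task $k$ has two steps.
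\begin{itemize}
\item[$k$.1:] A user at level $i$ with view $V$ moves to level $j$ with probability $K(j\,|\,i,V)$.
\item[$k$.2:] With probability $\eta\in(0,1)$ she is replaced by a newcomer, with a fresh $\theta$ and a level drawn from $e$.
\end{itemize}
The turnover $\eta$ may be arbitrarily small. It forces the rule to maintain reputations rather than freeze them.

A {\em profile} $\pi$ gives the distribution $\pi^\theta$ of the level of a user of type $\theta$. Level $i$ has mass $u_i=\E\pi_i^\theta$ and, if occupied, mean reliability $g_i=\E(\theta\pi_i^\theta)/u_i$. The next profile is $\M\pi$, where
\begin{gather*}
(\M\pi)^\theta=\pi^\theta P^\theta,\\
P^\theta_{ij}=(1-\eta)\sum_V\P(V\,|\,\theta)K(j\,|\,i,V)+\eta e_j .
\end{gather*}
The map $\M$ is nonlinear because $\P(V\,|\,\theta)$ depends on $\pi$. A {\em steady state} is a fixed point of $\M$. The {\em cold start} is $\pi^\theta=e$ for all $\theta$.

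Our lower bounds use {\em polarized} crowds, in which $\theta$ takes the two values $\pm\sqrt\phi$, with $0<\phi<1$. We write $\pi^\pm,P^\pm$ for the two types and define the {\em separation}
\[
\sigma(\pi):=\tfrac12\sum_i|\pi_i^+-\pi_i^-| .
\]
A profile is {\em informative} if $\sigma>0$ or, for a general crowd, if some $g_i\neq\mu$.

Separation governs the quality of the decisions. By coupling the $r$ respondents of a question, knowing their levels lowers the optimal error probability by at most $r\sigma$. By guessing each respondent's type from her level, one comes within $r(1-\sigma)$ of an oracle that knows every $p$.

\section{Steady states}\label{steady}

\subsection{Evidence from one meta-task}

Consider one question whose other respondents have levels $i_b$ and give answers $A_b$. Given these, the true answer has mean
\[
t=\tanh\Big(\sum_bA_b\artanh g_{i_b}\Big),
\]
and the user answers $A$ with probability $(1+\theta At)/2$.

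Say that she {\em agrees} ({\em disagrees}) {\em with level $i$} if all her co-respondents are at level $i$ and she agrees (disagrees) with every one of them. These two events have probabilities
\begin{equation}\label{agree}
\rho\,(1\pm\theta t)^s,\qquad t=\tanh((r-1)\artanh g_i),
\end{equation}
where $\rho=u_i^D\,2^{-rs}[(1+g_i)^{r-1}+(1-g_i)^{r-1}]^s\geq(u_i/2)^D$.

For a polarized crowd, write $\mu=\sqrt\phi\tanh h_0$ and $g_i=\sqrt\phi\tanh h_i$, and let
\begin{align*}
f(x)&:=\artanh(\sqrt\phi\tanh x),\\
F(h)&:=s\,f\big((r-1)f(h)\big).
\end{align*}
Since $f'(x)=\sqrt\phi/(1+(1-\phi)\sinh^2x)$, the function $F$ is increasing and strictly concave on $[0,\infty)$, with
\begin{equation}\label{Fbound}
F'(0)=D\phi,\qquad F(\infty)\leq D\sqrt\phi\,\artanh\sqrt\phi .
\end{equation}
Call $\frac12\log(a^+/a^-)$ the {\em tilt} of a nonnegative pair $a^\pm$. Tilts add under multiplication, and the tilt of a sum lies between those of its terms. By Bayes' rule, $\pi_i^\pm$ has tilt $h_i-h_0$. Multiplying over the user's $s$ questions gives the following.

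\begin{lemma}\label{tilt}
Let $h$ be the largest $|h_i|$ over the occupied levels. Every view probability, and hence every $P^\pm_{ij}$, is either zero for both types or has tilt in $[-F(h),F(h)]$. The two endpoints are attained by agreeing and disagreeing with a level that has $|h_i|=h$.
\end{lemma}

\subsection{All steady states of a polarized crowd}

\begin{proposition}\label{gaps}
Take an informative profile, number its occupied levels so that $h_1\leq h_2\leq\cdots$, and let $h$ be as in Lemma \ref{tilt}. The profile is a steady state of some rule, for some $\eta>0$, if and only if
\[
h_{i+1}-h_i<2F(h)
\]
for all consecutive occupied levels $i,i+1$.
\end{proposition}

\begin{IEEEproof}
Suppose it is a steady state. The matrices $P^\pm$ have the same zero pattern and, by turnover, a single closed class. So $\pi^\pm$ have the same support and all $h_i$ are finite.

For each type, the upward and downward flows across the cut between $i$ and $i+1$ are equal. By Lemma \ref{tilt}, the upward flow has tilt at most $h_i-h_0+F(h)$, and the downward flow has tilt at least $h_{i+1}-h_0-F(h)$. Turnover crosses the cut in at least one direction and does not depend on type. So the flows are positive and one of the two bounds is strict.

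Conversely, let users move one level up or down, with probabilities to be chosen, on the two extreme events of Lemma \ref{tilt}. The upward flow across the cut can then be any small pair with tilt within $F(h)$ of $h_i-h_0$. The downward flow can be any small pair with tilt within $F(h)$ of $h_{i+1}-h_0$. These two cones share an interior point, so the net flow can be any vector near $0\in\mathbb R^2$. For small $\eta$, choose it at each cut to cancel the flow due to turnover.
\end{IEEEproof}

Define
\[
\kappa:=2(m-1)s(r-1)\phi .
\]

\begin{corollary}\label{threshold}
A polarized crowd with $\mu=0$ has an informative $m$-level steady state if and only if $\kappa>1$. If $\kappa<1$ and $\mu$ is arbitrary, every steady state has $\sigma\leq\kappa|h_0|/(1-\kappa)$.
\end{corollary}

\begin{IEEEproof}
Let $R$ be the difference between the largest and smallest $h_i$ in an informative steady state. Proposition \ref{gaps} and (\ref{Fbound}) give $R<\kappa h$. As $h_0$ lies between these extremes, $h\leq|h_0|+R$ and $\sigma\leq\tanh R\leq R$. Both impossibility claims follow.

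If $\kappa>1$ and $h_0=0$, pick $h>0$ with $h<2(m-1)F(h)$. Take equally spaced $h_i$ running from a slightly negative value to $h$, and positive masses with $\sum u_i\tanh h_i=0$. Proposition \ref{gaps} applies.
\end{IEEEproof}

\subsection{A rule that attains the threshold}

We next check that polarized crowds are the worst case, and that a good steady state is actually reached. In the {\em ladder} rule, a user who agrees with level $m$ moves up one level with probability $\alpha c$. One who disagrees with level $m$ moves down one level with probability $\alpha$. The entry distribution is $e_i\propto c^i$.

\begin{proposition}\label{ladder}
Let $\kappa>1$, and let $\alpha,c>0$ be small enough.
\begin{itemize}
\item[(a)] For any crowd with $\mu=0$ and all small $\eta$, the ladder has a steady state with $g_m>0$.
\item[(b)] For any polarized crowd with $\mu>0$ and all small $\eta$, the cold start converges to a steady state with $\sigma\geq\sigma_0>0$. Here $\alpha,c,\sigma_0$ do not depend on $\mu$.
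\end{itemize}
\end{proposition}

\begin{IEEEproof}
Freeze $(u_m,g_m)$ at $(u,g)$ in (\ref{agree}). For $\eta=0$, the stationary probability of level $m$ is
\begin{equation}\label{top}
\frac{y^{m-1}}{Z(y)},\qquad y=c\Big(\frac{1+\theta t}{1-\theta t}\Big)^s,
\end{equation}
where $Z(y)=1+y+\dots+y^{m-1}$.

(a) Let $\Psi(g)$ be the resulting mean reliability of level $m$. Then $\Psi(0)=0$ and $\Psi'(0)=\kappa(1-O(c))>1$. For $g\in(0,1]$, (\ref{top}) is strictly increasing in $\theta$. So $\Psi(g)>0$, and the mass of level $m$ is at least $2u_*:=\P(\theta\geq0)c^{m-1}/Z(c)$. Hence $\Psi>g_*$ on $[g_*,1]$ for some small $g_*>0$.

The stationary distribution is unique, and so is jointly continuous in $(\theta,u,g,\eta)$, also at $\eta=0$. For small $\eta$, the map from $(u,g)$ to the resulting $(u_m,g_m)$ therefore sends $[u_*,1]\times[g_*,1]$ into itself. Brouwer's theorem gives a fixed point.

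(b) First let $\eta=0$. Use as coordinates $X$ the upper tail sums of $\pi^+$ and the negatives of those of $\pi^-$. Type $\pm$ moves up with probability $\bar\rho c\,e^{\pm F(h_m)}$ and down with probability $\bar\rho\,e^{\mp F(h_m)}$, where $\bar\rho=\bar\rho(X)\leq\alpha$. So the update has the form $X\mapsto X+\bar\rho(X)W(X)$.

Take $\alpha<e^{-F(\infty)}/2$. For each fixed $\bar\rho\leq\alpha$, the map $X\mapsto X+\bar\rho W(X)$ preserves the coordinatewise order. Indeed, it does so when $h_m$ is frozen, it increases with $h_m$, and $h_m$ increases with $X$. It follows that $W\geq0$ at one step implies $W\geq0$ at the next. At the cold start $W\geq0$, because $h_0>0$. So $X$ increases, $\bar\rho$ stays bounded below, and $X$ converges to a zero of $W$.

By (\ref{top}), the limit satisfies $h_m=h_0+\Gamma(h_m)$, where
\[
\Gamma=2(m-1)F-\tfrac12\log\frac{Z(ce^{2F})}{Z(ce^{-2F})} .
\]
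The ratio $\Gamma'/F'$ lies between $2(m-1)-O(c)$ and $2(m-1)$. Let $h_*$ be the positive root of $h=2(m-1)F(h)$. Concavity gives $h_m\geq h_*-o(1)$ as $c\to0$, uniformly in $h_0>0$. For small $c$, this bounds $\sigma$ below through (\ref{top}) and also gives $\Gamma'(h_m)<1$.

The Jacobian at the limit is $B+{\bf b}{\bf a}^{\sf T}$. Here $B\geq0$ is the Jacobian with $h_m$ frozen, whose spectral radius is below $1$; ${\bf b}\geq0$ is the derivative in $h_m$; and ${\bf a}=\nabla h_m\geq0$. An eigenvalue $\zeta$ with $|\zeta|\geq1$ would give
\[
1=|{\bf a}^{\sf T}(\zeta I-B)^{-1}{\bf b}|\leq{\bf a}^{\sf T}(I-B)^{-1}{\bf b}=\Gamma'(h_m),
\]
which is false. So in a suitable norm the update is a strict contraction of a ball around the limit. For small $\eta$ it still contracts that ball into itself, and the orbit of the cold start still enters it.
\end{IEEEproof}

\section{A series of meta-tasks with three levels}\label{three}

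Corollary \ref{threshold} says nothing about orbits that do not converge. Along such an orbit, a level can be purified by draining it for a long time without refilling it. We show that three levels cannot do this repeatedly.

In this section $m=3$ and the crowd is polarized, with $\phi\leq1/4$ and $\P(\theta>0)\in[1/4,3/4]$. Put
\[
w_i=\tfrac12(\pi_i^++\pi_i^-),\qquad w_iq_i=\tfrac12(\pi_i^+-\pi_i^-),
\]
so that $\sum w_iq_i=0$ and $\sigma=\sum w_i|q_i|$. We call $w_i$ the weight of level $i$. For $1\leq k\leq3$, let $P^\pm$ now denote the $k$-step matrices along the orbit from $\pi$ to $\pi'=\M^k\pi$. Define flows $J_{ij}$ and their compositions $q_{ij}$ by
\[
J_{ij}(1\pm q_{ij})=\pi_i^\pm P_{ij}^\pm .
\]
Summing over $j$ recovers $\pi$, and summing over $i$ recovers $\pi'$. By Lemma \ref{tilt}, every nonzero flow has
\begin{equation}\label{beta}
|q_{ij}-q_i|\leq\beta:=3F(\infty),
\end{equation}
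and $\beta\to0$ as $\phi\to0$.

\subsection{Similar weights produce similar flows}

\begin{lemma}\label{compare}
For each $L\geq1$ there is $C=C(r,s,L)\geq2$ such that, for any rule and any profiles $\pi,\tilde\pi$, the following hold entrywise.
\begin{itemize}
\item[(i)] If $w\leq L\tilde w$, then $J\leq C\tilde J$ for each $k\leq3$.
\item[(ii)] If $w\leq L\tilde w+\zeta$ with $0\leq\zeta\leq1$, and $k=1$, then $w'\leq C(\tilde w'+\zeta)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Given the levels, each pattern of $rs$ answers has probability within a factor $2^{rs}$ of uniform. Also $u_i$ is within a factor $2$ of $w_i$. So each one-step $P_{ij}^\pm$ is within a factor $2^{rs+D}$ of
\[
\sum_{\ell\in\{1,2,3\}^D}Q_{ij}(\ell)\,w_{\ell_1}\cdots w_{\ell_D}.
\]
Here $Q_{ij}(\ell)\in[0,1]$ is the transition probability, turnover included, when the co-respondents have levels $\ell$ and all answers are fair coins. It does not depend on the profile. Expanding the products gives (ii), and (i) for $k=1$. Iterating the same comparison gives (i) for $k=2,3$.
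\end{IEEEproof}

\subsection{A convex measure of information}

Fix a number $q_*$ and a width $\lambda>0$. For $|v|\leq1$ let
\[
\ell_v(q)=v(q-q_*)+\tfrac\lambda2(1-v^2),\qquad\psi=\max_{|v|\leq1}\ell_v .
\]
Thus $\psi(q)=|q-q_*|$ when $|q-q_*|\geq\lambda$, and $\psi(q)=((q-q_*)^2+\lambda^2)/(2\lambda)$ otherwise. Define the continuous function
\[
\Phi(\pi)=\sum_iw_i\psi(q_i).
\]
Call an occupied level {\em high} if $q_i\geq q_*+3\lambda/2$, {\em low} if $q_i\leq q_*-3\lambda/2$, and {\em middle} otherwise.

\begin{lemma}\label{drift}
Let $\beta\leq\lambda/16$, and let each of $\pi,\pi'$ have a high and a low level. Then $\Phi(\pi')\leq\Phi(\pi)+\beta$. If $\Phi(\pi')\geq\Phi(\pi)$, then $\pi$ has a middle level $a$, $\pi'$ has a middle level $b$, and
\[
\Jout:=\sum_{j\neq b}J_{aj}>0,\qquad
\Jin:=\sum_{i\neq a}J_{ib}\leq\frac{4\beta}\lambda\Jout .
\]
\end{lemma}

\begin{IEEEproof}
Each profile has at most one middle level. Set $\Jout=0$ if $a$ is absent and $\Jin=0$ if $b$ is absent. Choose $v_j$ with $\psi(q_j')=\ell_{v_j}(q_j')$, so that $v_j=\pm1$ for $j\neq b$. As $\ell_v$ is affine,
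\[
\Phi(\pi')=\sum_{i,j}J_{ij}\,\ell_{v_j}(q_{ij}).
\]
By reflection about $q_*$, assume $v_b\geq0$. Put $\omega=1-v_b$, or $\omega=0$ if $b$ is absent.

Let $i$ be high or low. By (\ref{beta}), all $q_{ij}-q_*$ have the same sign and modulus at least $5\lambda/4$. Hence $w_i\psi(q_i)=\sum_jJ_{ij}|q_{ij}-q_*|$. Each $\ell_{v_j}(q_{ij})$ is at most $|q_{ij}-q_*|$, and for $j=b$ it is smaller by at least $\omega\lambda/4$.

Now let $i=a$. Let $J_-$ be the flow from $a$ to levels with $v_j=-1$. The numbers $d_j=J_{aj}(q_{aj}-q_a)$ sum to zero, so
\[
\sum_jv_jd_j=-\omega d_b-2\sum_{j:\,v_j=-1}d_j .
\]
By (\ref{beta}) and the zero sum, the right side is at most
\[
\omega\beta\Jout+2\beta\min(J_-,\,w_a-J_-).
\]
If $q_a\geq q_*-\lambda/2$, then $\ell_{-1}(q_a)\leq\psi(q_a)-\lambda/8$. Otherwise $\ell_v(q_a)\leq\lambda/2\leq\psi(q_a)-\lambda/8$ for all $v\geq0$. In both cases
\[
\sum_jJ_{aj}\ell_{v_j}(q_a)\leq w_a\psi(q_a)-\tfrac\lambda8\min(J_-,\,w_a-J_-).
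\]
Since $2\beta\leq\lambda/8$, adding the contributions gives
\begin{equation}\label{gain}
\Phi(\pi')\leq\Phi(\pi)+\omega\,(\beta\Jout-\lambda\Jin/4).
\end{equation}
This proves the first claim.

Finally, a level $j$ with $e_j>0$ receives flow from both a high and a low level. If $|v_j|=1$, one of these flows has $\ell_{v_j}(q_{ij})<0$, and (\ref{gain}) is strict. If $|v_j|<1$, then $j=b$ and $\omega\Jin>0$. Either way, $\Phi(\pi')\geq\Phi(\pi)$ forces $\omega>0$, $\Jout>0$ and $\lambda\Jin\leq4\beta\Jout$.
\end{IEEEproof}

\subsection{The lower bound}

\begin{proposition}\label{nothree}
For every $\varepsilon\in(0,1)$ there is $\phi_0(r,s,\varepsilon)>0$ such that, if $\phi\leq\phi_0$, then
\[
\liminf_{k\to\infty}\sigma(\M^k\pi)<\varepsilon
\]
for every three-level rule, every $\eta>0$ and every initial profile $\pi$.
\end{proposition}

\begin{IEEEproof}
Take $C$ from Lemma \ref{compare} with $L=8/\varepsilon$. Fix an integer $N>96C/\varepsilon$ and let $\lambda=\varepsilon/(16N)$. Choose $\phi_0$ so that
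\[
\beta\leq\lambda\min\{1/N,\,1/(8C^2)\}.
\]

Suppose the claim fails. Then the limit points of the orbit contain a minimal nonempty compact invariant set $\Omega$, on which $\sigma\geq\varepsilon$. We use two standard facts. First, $\M\Omega=\Omega$. Second, every point of $\Omega$ is recurrent under every power $\M^k$, because the images of an $\M^k$-minimal subset are $\M^k$-minimal and cover $\Omega$.

At every point of $\Omega$, the levels with $q_i<0$ have total weight at least $\varepsilon/2$, and those with $q_i>\varepsilon/4$ have total weight at least $\varepsilon/4$. In particular,
\begin{equation}\label{onerare}
\mbox{at most one level has weight below }\varepsilon/8 .
\end{equation}

{\em Step 1: choosing $q_*$.} The function
\[
G(x)=\max_{\Omega}\sum_iw_i|q_i-x|
\]
is convex and $1$-Lipschitz. Split $[0,\varepsilon/4]$ into $N$ intervals of length $4\lambda$. On one of them the slope of $G$ varies by at most $2/N$. Let $q_*$ be its midpoint. Every point of $\Omega$ then has a high and a low level, and satisfies
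\begin{align*}
\sum_iw_i\max(|q_i-q_*|,2\lambda)
&\leq\tfrac12\sum_\pm G(q_*\pm2\lambda)\\
&\leq G(q_*)+2\lambda/N .
\end{align*}
The maximum on the left is at least $\psi(q_i)$, and exceeds it by at least $\lambda/2$ on a middle level. So if $\Phi\geq G(q_*)-\beta$, the middle level has weight at most $6/N$.

{\em Step 2: a level that is being drained.} Let $\pi^{(3)}$ maximize $\Phi$ on $\Omega$, so $\Phi(\pi^{(3)})\geq G(q_*)$. Let $\pi^{(0)},\pi^{(1)},\pi^{(2)},\pi^{(3)}$ be consecutive points of an orbit in $\Omega$. Apply Lemma \ref{drift} from each of the first three to the last. With Step 1, it shows that every $\pi^{(n)}$ has a middle level $a_n$, of weight at most $6/N$.

Suppose $a_n=a_{n'}$ with $n,n'\leq2$. By (\ref{onerare}), $w^{(n)}\leq Lw^{(n')}+6/N$. By Lemma \ref{compare}(ii), level $a_{n'+1}$ has weight at most $12C/N<\varepsilon/8$ in $\pi^{(n+1)}$. So (\ref{onerare}) gives $a_{n+1}=a_{n'+1}$.

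Two of $a_0,\dots,a_3$ coincide, and therefore $a_{3-k}=a_3=:a$ for some $1\leq k\leq3$. Consider the $k$-step flows from $\pi^{(3-k)}$, and let $x$ be the weight of level $a$ in that profile. Lemma \ref{drift} gives
\[
0<\Jout\leq x,\qquad \Jin\leq\Jout/(2C^2).
\]

{\em Step 3: it is never refilled.} Take any $\tilde\pi\in\Omega$ with $\tilde w_a\leq x$. By (\ref{onerare}) and Lemma \ref{compare}(i), its $k$-step flow into $a$ is at most $C\Jin\leq\Jout/(2C)$.

If $\tilde w_a<x/2$, the weight of $a$ after $k$ steps is therefore at most $3x/4$. If $\tilde w_a\geq x/2$, the same lemma with the profiles exchanged shows that the flow out of $a$ is at least $\Jout/C$. The new weight is then at most $x-\Jout/(2C)$.

By induction, all iterates of $\pi^{(3-k)}$ under $\M^k$ give level $a$ a weight bounded away from $x$. This contradicts recurrence.
\end{IEEEproof}

\section{A series of meta-tasks with four levels}\label{four}

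A fourth level allows two levels to be rare at once, so (\ref{onerare}) fails. One rare level can then switch the refilling of the other on and off.

Let the crowd be arbitrary, with $\mu>0$. Fix $\vartheta$, a fraction $0<u<\P(\theta\geq\vartheta)$, and $\varepsilon\in(0,1)$. Call a user {\em good} if $\theta\geq\vartheta$ and {\em poor} if $\theta<\vartheta-\varepsilon$.

\subsection{The rule}

The levels are trusted (T), untrusted (U), candidate (C) and signal (S). We choose $M$ large and then $\nu,\xi,\Delta,\eta$ small, {\em in this order}. Write $\xi x$ and $\xi y$ for the masses of C and S. The transition probabilities are $\Delta$ times the following rates:
\begin{center}
\begin{tabular}{ll}
U $\to$ S: & $\xi(1+y^2)/(1-u)$\\
S $\to$ U: & $x+y^2/M$\\
U $\to$ C: & $\nu\xi y^3/((1-u)\sqrt M)$\\
C $\to$ U: & $\nu x+\nu x(1-\mu\theta)$\\
C $\to$ T: & $\nu$\\
T $\to$ U: & $\nu\xi x/u$
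\end{tabular}
\end{center}
The entry distribution puts mass $u$ on T, mass $\xi M/5$ on C, and the rest on U.

This is a legitimate rule. For $i+j\leq3$, the event that the first $i$ co-respondents are in C and the next $j$ are in S has probability $\xi^{i+j}x^iy^j$. The event that the first is in C and the second contradicts the user has probability $\xi x(1-\mu\theta)/2$. So each term in the table is obtained by moving with a fixed probability on one such event. For small $\Delta$ these fixed probabilities sum to less than one.

The flows into and out of T are equal, so its mass stays at $u$. While $x,y\leq2M$, one meta-task changes $(x,y)$ to $(x',y')$ with
\begin{align}
(y'-y)/\Delta&=1+y^2-xy-y^3/M,\label{dy}\\
(x'-x)/(\nu\Delta)&=y^3/\sqrt M-\chi x^2-x,\label{dx}
\end{align}
up to additive errors of at most $0.01$. Here $\chi\in[1,3]$ is the mean of $2-\mu\theta$ over C. The errors come from turnover and from the mass of U being $1-u-\xi(x+y)$ rather than $1-u$.

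\subsection{The oscillation}

Let $\tau$ increase by $d\tau:=\nu\Delta x$ in each meta-task. The mass promoted to T in that meta-task is $\xi\,d\tau$. We take $\Delta$ so small that each step changes $x$, $y$ and $\tau$ by at most $0.01$.

\begin{lemma}\label{cycle}
From the cold start, $1\leq x\leq M$ and $y\leq2M$ at all times, and time divides into cycles. Each cycle opens with a stage in which $y\leq1$, $x\geq3$, and $\tau$ increases by between $\frac16\log(M/18)$ and $\log M$. In the rest of the cycle $\tau$ increases by at most $3$.
\end{lemma}

\begin{IEEEproof}
The drift (\ref{dy}) is negative for $y\geq3M/2$, so $y\leq2M$. Call a stretch of time {\em fast} if (\ref{dy}) keeps one sign and has modulus at least $1/3$. Such a stretch has $O(M/\Delta)$ steps. For small $\nu$, it changes $x$ and $\tau$ by less than $0.1$.

Suppose $M/6\leq x\leq M$ and $y\leq1$, as at the cold start. Five stages follow.

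{\em 1) Until $x<3$.} Here (\ref{dy}) is negative for $y\in[0.9,1]$, so $y$ stays at most $1$. Whenever $x\geq1$ and $y\leq10$, (\ref{dx}) lies between $-5x^2$ and $-x^2$, so $\log x$ falls at a rate between $1$ and $6$ per unit of $\tau$. This gives the stated bounds.

{\em 2) Until $y\geq10$.} The variable $x$ keeps falling at that rate. Once $x\leq3/2$, (\ref{dy}) is at least $1/3$, so the remainder is fast. Thus $x\geq1.3$, and $\tau$ gains less than $1$.

{\em 3) Until $y\geq M/2$.} While $x\leq4$, (\ref{dy}) is at least $y(y/2-4)\geq10$. So this stage is fast, and $x$ stays in $[1.2,3.1]$.

{\em 4) Until $y<M/10$.} While $x\leq M$, (\ref{dx}) is at least $M^2$, so $x$ rises. As long as $x\leq M/5$, (\ref{dy}) is positive for $y\in[M/2,M/2+1]$, so $y\geq M/2$ and the stage cannot end. Once $x\geq M/2$, (\ref{dy}) is at most $2-yM/4$, so the remainder is fast. The stage ends with $M/5<x\leq M/2+1$. As $d\tau\leq(x'-x)/M$ here, $\tau$ gains at most $1$.

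{\em 5) Until $y\leq1$.} While $x\geq M/6$, (\ref{dy}) is at most $2-M/15$. So this stage is fast, and it restores the starting conditions.
\end{IEEEproof}

\subsection{The trusted users}

\begin{proposition}\label{yesfour}
For any crowd with $\mu>0$, run the rule above from the cold start with any sufficiently small $\eta$. Then T always holds a fraction $u$ of the crowd, and at all sufficiently late times at most a fraction $\varepsilon$ of T is poor.
\end{proposition}

\begin{IEEEproof}
Let $2\gamma=\P(\theta\geq\vartheta)-u$. The good users in U have mass at least $2\gamma-3\xi M\geq\gamma$. So at least a fraction $\gamma$ of the arrivals to C are good, newcomers included. The probability of leaving C decreases with $\theta$. Hence at least a fraction $\gamma$ of C is good at all times.

Let $R\leq1/\gamma$ be the ratio of poor to good mass in C. A poor candidate's probability of staying is at most $1-\mu\varepsilon\,d\tau$ times that of any good one. In the opening stage of a cycle, the mass arriving in C per step is at most $\xi\,d\tau/\sqrt M$, and the good mass is at least $\xi\gamma$. In that stage, therefore,
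\[
R'\leq(1-\mu\varepsilon\,d\tau)R+\frac{d\tau}{\gamma\sqrt M}.
\]
Summing over the stage,
\[
\mu\varepsilon\sum R\,d\tau\leq\frac1\gamma+\frac{\log M}{\gamma\sqrt M}\leq\frac2\gamma .
\]

Since $x\geq1$, a cycle has at most $(\log M+3)/(\nu\Delta)$ steps. For small $\eta$, the newcomers who enter T during a cycle thus have mass at most $\xi$. Promotion does not depend on type, and the poor fraction of C is at most $R$. By Lemma \ref{cycle}, the poor fraction of all entrants to T in a cycle is at most
\[
\frac{2/(\gamma\mu\varepsilon)+4}{\frac16\log(M/18)},
\]
which is below $\varepsilon/4$ for large $M$.

Departures from T do not depend on type either. For small $\xi$ and $\eta$, a member leaves within a given cycle with probability at most $\varepsilon/4$. So each cycle replaces a fraction between $\xi$ and $\varepsilon/4$ of T by users of whom at most a fraction $\varepsilon/2$ are poor. The poor fraction of T therefore has limit superior at most $\varepsilon/2$ at the ends of cycles, and at most $3\varepsilon/4$ over all times.
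\end{IEEEproof}

For a polarized crowd, take $\vartheta=\sqrt\phi$, let $u$ approach $\P(\theta>0)$, and let $\varepsilon\to0$. The separation then approaches $1$. Combining this with Proposition \ref{nothree} and Corollary \ref{threshold} gives our main conclusion.

\begin{corollary}\label{main}
For a polarized crowd with $\P(\theta>0)\in(1/2,3/4]$, let $\Sigma_m(\phi)$ be the supremum of $\liminf_k\sigma(\M^k\pi)$ from the cold start, over all $m$-level rules and all $\eta>0$. Then
\[
\Sigma_4(\phi)=1\ \mbox{ for all }\phi,\qquad\lim_{\phi\to0}\Sigma_3(\phi)=0 .
\]
If only convergent orbits are allowed, the supremum is $O(\phi)$ as $\phi\to0$ for every fixed $m$.
\end{corollary}

So for weak crowds the oscillation is unavoidable. It need not show in the decisions, because it takes place in two levels that hold an arbitrarily small part of the crowd.

\section{Numerical Illustration}\label{num}

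The following values come from the formulas above, not from simulation. The experiments of \cite{KK} use $r=s=10$, for which (\ref{kk}) reads $\phi\geq1/9$. Two levels have an informative steady state as soon as $\phi>1/180$. The run that failed to converge in \cite{KK} had $\mu=0$ and $\phi\approx0.089$, about $16$ times this threshold.

For a weak crowd, take $r=2$, $s=3$ and $p\in\{0.49,0.51\}$, so $\phi=0.0004$. If the two types are equally common, an informative steady state requires at least $418$ levels. With fewer, the separation of every steady state tends to zero with $\mu$. Yet for every $\mu>0$, four oscillating levels come arbitrarily close to the oracle.

\section{Similarity with Finite-Memory Hypothesis Testing}\label{related}

Each user's level is a finite automaton testing a hypothesis about that user. Hellman and Cover \cite{HC} solved the problem of one time-invariant automaton with a given source of observations; see \cite{BOS} for later work. The cut argument in Proposition \ref{gaps} is theirs, and so is the idea of moving along a ladder only on extreme observations. Here the strength $F(h)$ of the observations is produced by the automata themselves. This feedback creates the threshold $\kappa=1$.

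An automaton with an external clock can do better. Cover \cite{Cover} drove the error to zero with four states by waiting for long runs, and Koplowitz \cite{Kop} showed that three states are necessary and sufficient. Our candidate level uses their principle of promoting the survivors of a long test. Corollary \ref{main} says that a population of time-invariant automata can do without the clock at the price of exactly one more state. The lower bound cannot come from bounds for clocked automata, since those succeed with three states.

Clocks built from interacting agents are known in population protocols \cite{AAE,DK}. The cubic switch (\ref{dy}) is of Schl\"ogl's type \cite{Sch}, and adding slow feedback to make such a switch oscillate is a standard device in chemical kinetics \cite{BDK}.

Finally, Jain, Koehler, Liu and Mossel \cite{JKLM} showed that message passing on a tree with a bounded alphabet cannot reach the Kesten--Stigum threshold, of which (\ref{kk}) is an instance. In their setting, as in \cite{KK}, a new message is computed from the messages of others. Our rules also see the user's own previous level, which is what allows one bit to go below (\ref{kk}).

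\section{Summary}\label{summary}

We examined fixed unsupervised rules that carry one of $m$ levels per user through a series of meta-tasks. Informative steady states exist for all crowds of quality $\phi$ with $\mu=0$ exactly when $2(m-1)s(r-1)\phi>1$. If convergence is not required, four levels are necessary and sufficient to maintain accurate reputations in arbitrarily weak crowds.

All results concern the large-crowd recursion. The rules constructed are slow and need very small turnover, and the four-level rule is tuned to the crowd. Proposition \ref{nothree} shows failure infinitely often; whether three levels also fail on time average is left open.

\end{document}
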